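# Wait-Free Reader-Writer Locks with Logarithmic Helping

Claude

*Autonomous unpublished manuscript*

## Abstract

A lock can be made wait-free by letting processes run each other's critical sections. We ask what this helping costs when the lock also has a shared mode. Shared critical sections do not conflict with one another, so must a shared operation help any of them?

We show that it must, and that for deterministic locks the right number is $\Theta(\log\kappa)$, where $\kappa$ is the point contention. We work in the model of Ben-David and Blelloch, in which critical sections are idempotent and each helper runs them from the start, in at most $T$ steps. For a single lock and $n$ processes, we give a deterministic algorithm from reads, writes, CAS and fetch-and-increment. A shared operation runs $O(\log\kappa)$ critical sections and takes $O((T+\log n)\log\kappa)$ steps. An exclusive operation takes $O(\kappa\log^2\kappa\,(T+\log n))$ steps. The algorithm does not know $\kappa$, and memory reclamation is not counted.

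Conversely, in every deterministic wait-free lock, from any primitives, some shared operation runs $\Omega(\log\kappa)$ critical sections. For randomized tryLocks under a strong adaptive scheduler, the helping per attempt divided by the success probability is $\Omega(\log\kappa/\log\log\kappa)$, provided exclusive operations take at most quasi-polynomially many expected steps.

## 1 Introduction

Consider a dining hall in which any number of diners can eat together, and a cleaner who needs the hall to be empty. A scheduler may freeze anyone at any moment. To keep a frozen person from holding up the rest, anyone is allowed to finish another person's meal, or the cleaning, on their behalf. We want every diner and the cleaner to be done after a bounded amount of their own work.

Suppose the cleaner arrives when $\kappa$ meals are under way. If she shuts the door, the next diner may find everyone else frozen and have to finish all $\kappa$ meals before starting his own. If she leaves it open, new meals may start as fast as she finishes old ones. How many other meals must a diner be prepared to finish?

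The hall is a reader-writer lock, and the meals are critical sections in shared mode. These may modify memory. In a concurrent hash table, for example, insertions can hold the lock in shared mode while a resize holds it in exclusive mode.

The question arises from the wait-free locks of Ben-David and Blelloch [5]. They show how to make critical sections idempotent even when they race, and a footnote gives group locking as the reason for this generality. Their locks, however, are exclusive, as is the recent wait-free lock of Che [12]. One can treat shared requests as exclusive, but then some request must run $\kappa$ critical sections (Observation 7.5). We know of no earlier wait-free lock for general critical sections with a shared mode whose cost is sublinear in $\kappa$.

We determine the cost of that mode.

**Theorem 1.1 (Informal).** *Consider one lock used by $n$ processes, with at most $\kappa$ operations live at a time. Critical sections are idempotent, and a helper runs one from its start in at most $T$ steps.*

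- ***Upper Bound.*** *There is a deterministic algorithm from reads, writes, CAS and fetch-and-increment in which a shared operation runs $O(\log\kappa)$ critical sections and takes $O((T+\log n)\log\kappa)$ steps. An exclusive operation takes $O(\kappa\log^2\kappa\,(T+\log n))$ steps.*
- ***Lower Bound.*** *For $T\ge2$, every deterministic wait-free algorithm, from any primitives, has a shared operation that runs $\Omega(\log\kappa)$ critical sections and takes $\Omega(T\log\kappa)$ steps.*
- ***Randomized Lower Bound.*** *Against a strong adaptive adversary, suppose a shared attempt runs at most $s$ critical sections and succeeds with probability at least $\rho$ whatever the past. If exclusive operations take $2^{\mathrm{polylog}\,\kappa}$ expected steps, then $s/\rho=\Omega(\log\kappa/\log\log\kappa)$.*

Among deterministic locks, our shared operations are therefore optimal in the number of critical sections they run, and optimal in steps when $T\ge\log n$. Our exclusive operations are within polylogarithmic factors of the unavoidable $\Omega(\kappa T)$.

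The lower bounds also apply to the exclusive multi-lock setting of [5]. In a deterministic algorithm, an operation that takes a single lock with contention two can be forced to take $\Omega(T\log L)$ steps, only because its neighbor takes $L$ locks (Corollary 7.4).

## 2 Assumptions and Approach

We call a process a *reader* while it performs a shared operation, and a *writer* while it performs an exclusive one.

**Adversarial assumptions.** Our algorithm is deterministic. Its bounds hold for every schedule and every pattern of requests. The randomized lower bound uses a strong adaptive adversary, who controls both the schedule and the requests and sees each coin as soon as it is flipped. This is stronger than the oblivious scheduler of [5].

**Charging a toll.** A natural idea is to leave the door open but have each arriving reader finish two critical sections before starting its own. The number in progress should then fall. The trouble is that many readers can pay with the same two critical sections. Spreading the readers evenly does not solve this, because the adversary can freeze those assigned to half of the critical sections and let the others through. Our lower bound shows that with a toll of $o(\log\kappa)$ the adversary can keep the hall occupied forever.

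**Our approach.** We empty the hall in *stages*. Each stage has a fixed list of critical sections, cut into small blocks. A reader holds a name, distinct from the names of the others at its *level*, and the name tells it which block to run. It then takes a ticket from a counter for that level.

- A large ticket proves that many names, and hence many blocks, are finished. The reader closes the stage and moves to the next, whose list is shorter by a constant factor.
- A small ticket serves as a name from a smaller range, and the reader moves down one level.

At the bottom level there is one name per block, and a reader with a small ticket is let in. There are few such readers, so the lists shrink despite the new entries. A reader loses only one level when the stage changes. Its total number of moves is therefore proportional to the sum of the numbers of levels and stages, and not to their product.

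Writers go through the same stages, so that emptying the hall once takes only $O(\kappa)$ traversals in total. The next writer to be served is the one that has made the most traversals. This keeps any single writer from paying for many others.

## 3 Related Work

**Locks with helping.** Turek, Shasha and Prakash [22] and Barnes [4] obtained lock-free locks by letting processes finish each other's critical sections. Ben-David, Blelloch and Wei [7] made the approach practical. Ben-David and Blelloch [5] gave randomized wait-free tryLocks on sets of at most $L$ locks. Against an oblivious scheduler, retrying until success takes $O(\kappa^3L^3T)$ expected steps. For one lock, Che [12] gives a deterministic $O(\kappa T)$ bound using a minimum-update primitive, and the universal construction of Afek, Dauber and Touitou [1] also adapts to contention. None of these offers a shared mode.

**Reader-writer locks.** Blocking reader-writer locks go back to Courtois, Heymans and Parnas [13], and were generalized to groups and rooms [9, 19]. As in phase-fair locks [10], our readers deal with at most one writer each. Helper locks [2] let blocked threads join a parallel critical section, but are not wait-free.

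The closest lower bound we know is Hendler's [17]. It shows that blocking reader-writer locks from reads and writes need a number of remote memory references logarithmic in the number of readers. That barrier disappears with fetch-and-add, which gives constant cost [8]. Ours holds for all primitives, because it counts critical sections.

If shared critical sections only read, multiversioning lets them avoid the lock altogether [6]. We allow them to write.

**Task allocation.** Finishing the critical sections in progress resembles the Write-All problem [20] and dynamic task allocation [3]. Our adversary descends from the halving adversaries that prove $\Omega(n\log n)$ work bounds for Write-All [11]. Those problems measure total work. Here each helper must leave after a few tasks, and it adds a task of its own when it does. The algorithm must drain the system despite this feedback, and the adversary must use the feedback to run forever.

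**Techniques.** The data structure in Section 5 uses the double refresh of [1, 18] and the immutable version trees of Fatourou and Ruppert [16]. Our grid of stages and levels is reminiscent of the splitter grid of Moir and Anderson [21], though its cells work differently. Serving the writer that has worked most is the greedy strategy in the cup game of Dietz and Sleator [14].

## 4 Model and Preliminaries

There are $n$ asynchronous processes, each with at most one live operation. An operation is *live* from its invocation to its response. We write $\kappa$, with $2\le\kappa\le n$, for a bound on the number of operations live at once. Logarithms are in base 2.

The algorithm uses read, write, CAS and fetch-and-increment (FAI) on words that hold a pointer or an $O(\log n)$-bit integer. FAI returns the old value. Step bounds include local instructions. Allocating $w$ words takes $O(w)$ steps, and memory is not reused while it is still reachable. We do not charge for reclamation.

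### 4.1 Thunks

We use the definitions of [5]. A critical section is given as a *thunk*, a procedure without arguments. A *run* of a thunk is an execution of it by a single process, within one of that process's operations. Thunks are *idempotent*: all runs together have the effect of a single run, which ends when the first complete run ends. Any thunk using reads, writes and CAS can be made idempotent with constant overhead [5]. We let $T$ bound the steps in a run.

The *interval* of a thunk extends from the first step of any run to the last step of the first complete run. The thunk is *open* from the start of its interval until its end, and *finished* afterwards.

### 4.2 Reader-Writer Locks with Idempotence

**Definition 4.1.** A *reader-writer lock* supports the operations `shared(thunk)` and `exclusive(thunk)`, with two guarantees.

1. The thunk of an operation does not start before the invocation, and is finished before the response.
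2. The interval of an exclusive thunk is disjoint from the interval of every other thunk.

The lock is *wait-free* if every operation returns after finitely many steps of its own process.

Each operation creates a *descriptor* holding its thunk, its `owner` process, a flag `done` and an integer `score`. The flag is initially false and is set only after a complete run. The score is initially 0, and is changed only by the owner, who only increases it. We call a descriptor *done* once its flag is set.

## 5 A Forkable Set Algorithm

We need a set of descriptors that can be copied in constant time. We call this object a *board*.

A *view* is an immutable set with at most one descriptor per process, each with a recorded score. It provides its `size`, a member `best` of largest recorded score (null if it is empty), and `select(r)`, the member of rank $r\in[0,\mathtt{size})$ in order of owner.

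A board is created from an initial view and has three operations:

- `post(d)` adds $d$.
- `sync(i)` brings the entry of process $i$ up to date, dropping it if it is done.
- `view()` returns a view of the board.

A process posts only the descriptor of its current operation, and only when all its earlier descriptors are done.

A view is a balanced binary tree of immutable *records*, with one leaf per process. Each record stores the size and best member of its subtree. A board is a tree of mutable nodes of the same shape. Each node has a field `rec` pointing to a record, initially the corresponding record of the initial view. Each leaf also has a `slot`, initially holding that record's descriptor, or null.

```
post(d):  write d to the slot of leaf d.owner; sync(d.owner)
sync(i):  for each v on the path from leaf i up to the root:
              refresh(v); refresh(v)
view():   return root.rec

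refresh(v):
  old = v.rec
  if v is a leaf:
    d = v.slot
    if d == null or d.done: new = fresh empty leaf record
    else:                   new = fresh leaf record (d, d.score)
  else: new = fresh record with children v.left.rec and v.right.rec
  CAS(v.rec, old, new)
```
**Algorithm 1: Board Algorithm.**

Only the root is allocated when the board is created. Each node remembers its initial record. Before working on a path, an operation walks down it and creates any missing children, using a CAS on a null pointer. A node's initial state does not depend on when it is created, so we may reason as if the whole tree existed from the start.

**Lemma 5.1.** *Creating a board and calling `view` take $O(1)$ steps. The operations `post`, `sync` and `select` take $O(\log n)$ steps. A view $V$ read from a board at time $\tau$ has the following properties.*

- *(a) Each member of $V$ was in the initial view or was passed to `post` before $\tau$.*
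- *(b) If $d$ was in the initial view, or `post(d)` ended before $\tau$, then $d\in V$ or $d$ is done by $\tau$.*
- *(c) If a call `sync(d.owner)` began after $d$ was done and ended before $\tau$, then $d\notin V$.*
- *(d) If a call `sync(d.owner)` began when $d$ had score $h$ and ended before $\tau$, and $d\in V$, then the score recorded for $d$ is at least $h$.*

*Proof.* The step bounds and (a) are immediate. For the rest, we claim that if `sync(i)` begins at $\tau_0$ and ends before $\tau$, then the entry for $i$ in $V$ was produced by a leaf refresh that began after $\tau_0$.

Consider the two refreshes that this call makes at a node $v$. Some successful refresh of $v$ lies entirely within them. If one of the two succeeds, this is clear. Otherwise, each failure is caused by a successful CAS during that refresh. A record is never installed twice, so the refresh that caused the second failure read `v.rec` after the CAS that caused the first. For the same reason, each later successful refresh of $v$ begins after the preceding successful CAS.

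Thus, once the two refreshes end, `v.rec` always comes from a refresh that began after they began. Induction from the leaf to the root proves the claim.

Parts (c) and (d) follow directly. In (b), the entry for $d$'s owner is either the initial entry $d$, or comes from a refresh that read the slot after $d$ was placed there. That refresh omits $d$ only if $d$ is done or has been overwritten by another descriptor, and an overwritten descriptor is done. ∎

## 6 The Lock Algorithm

The lock consists of two initially empty boards, `readers` and `writers`, and a pointer `gate` to the exclusive descriptor being served. The gate initially points to a dummy descriptor that is done. An exclusive descriptor has two more fields: a counter `arrivals`, initially 0, and a pointer `first` to a list of stages, initially null.

A *stage* $G$ is created from a view, which it stores as `G.view`. It has the following further fields.

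- `m` is the size of the view.
- `b` is $\lfloor\log m\rfloor-1$ if $m\ge2$, and 0 otherwise. Also, `B` is $2^b$.
- `board` is a new board whose initial view is `G.view`.
- `closed` is initially false, and `next` is initially null.
- `count` is an array of counters, one per level, initially 0. We will see that $O(\log n)$ levels suffice.

A *block* of $G$ consists of the members of `G.view` whose ranks have a given residue modulo $B$. If $m\ge2$ then $m/4<B\le m/2$, so each block has between two and four members. If $m=1$ there is one block, with one member.

```
 1  shared(thunk):
 2    d = new Descriptor(thunk)
 3    readers.post(d)
 4    traverse(gate, d)
 5    run(d)
 6    readers.sync(d.owner)

 7  exclusive(thunk):
 8    x = new Descriptor(thunk)
 9    writers.post(x)
10    while not x.done:
11      x.score = x.score + 1; writers.sync(x.owner)
12      y = gate
13      if traverse(y, null) == FINISHED:
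14        writers.sync(y.owner)
15        z = writers.view().best
16        if z != null: CAS(gate, y, z)

17  traverse(y, d):
18    if y.done: return FINISHED
19    G = link(y.first, readers)
20    t = 2 * FAI(y.arrivals)                                // name
21    j = least integer with j >= G.b and 2^j > t            // level
22    while G.m > 0:
23      for each r in [0, G.m) congruent to t modulo G.B:
24        e = G.view.select(r); run(e); G.board.sync(e.owner)
25      u = FAI(G.count[j])
26      if u + 1 > 2^j / 4: G.closed = true                  // exact division
27      else if j > G.b: { t = 2u + 1; j = j - 1; continue } // move down
28      else:
29        if d != null: G.board.post(d)
30        if not G.closed: return ADMITTED
31      G = link(G.next, G.board); t = 2t; j = j + 1         // move right
32    run(y); return FINISHED

33  run(d): execute d.thunk; d.done = true

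34  link(ptr, board):                        // ptr is passed by reference
35    if ptr == null: CAS(ptr, null, new Stage(board.view()))
36    return ptr
```
**Algorithm 2: Lock Algorithm.**

**The `traverse` function.** A *traversal of $y$* is a call `traverse(y, ·)`. It works through the stages of $y$, starting from the first. If it reaches an empty stage, it runs $y$'s thunk and returns FINISHED. It may instead return ADMITTED, after placing its own descriptor on the board of a stage that is still not closed. Either way a reader may then run its thunk.

A writer has nothing to place on the board, and keeps making traversals until its own descriptor is done. A traversal of $y$ returns FINISHED only when $y$ is done.

Two orderings are used throughout. The view of $y$'s first stage is read after $y$ is installed in the gate. The view of `G.next` is read after `G.closed` is set, since a process reaches line 31 only after setting that flag or seeing it set.

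### 6.1 Safety

Let $y_0,y_1,\dots$ be the successive values of `gate`. *Epoch $i$* is the period during which the gate holds $y_i$.

**Lemma 6.1.** *The descriptors $y_i$ are distinct, and $y_i$ is done before $y_{i+1}$ is installed. The view from which $y_{i+1}$ is chosen is read during epoch $i$.*

*Proof.* Assume that $y_0,\dots,y_i$ are distinct. The process that installs $y_{i+1}$ read $y_i$ from the gate, so it executed lines 12–16 during epoch $i$. Its traversal returned FINISHED, so $y_i$ was done before line 14. The same holds for each earlier $y_k$ and the process that replaced it. By Lemma 5.1(c), the view on line 15 contains none of $y_0,\dots,y_i$. ∎

We say that an exclusive descriptor $y$ *waits for* a shared descriptor $e$ if no run of $y$'s thunk starts before $e$ is done.

**Lemma 6.2.** *An installed descriptor $y$ waits for $e$ in each of these cases.*

- *(a) $e$ belongs to the view of a stage of $y$.*
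- *(b) `traverse(y, e)` returns ADMITTED.*
- *(c) `readers.post(e)` ends before $y$ is installed.*

*Proof.* A run of $y$ starts only after an empty stage is reached, and that stage is the last in $y$'s list.

For (a), suppose $e$ is in the view of a stage. By Lemma 5.1(b), either $e$ is done when the next stage's view is read, or it is in that view. Repeating this until the empty view shows that $e$ is done before any run of $y$ starts.

In (b), the post on line 29 ends before the nonempty stage $G$ is closed, and so before the view of `G.next` is read. Hence $e$ is done by then or is in that view, and (a) applies.

In (c), the post ends before the view of the first stage is read, and the same argument applies. ∎

**Theorem 6.3.** *Algorithm 2 satisfies Definition 4.1.*

*Proof.* A descriptor is created inside its operation, and the operation returns only after it is done. This gives the first guarantee.

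An exclusive thunk is run only after its descriptor is installed. By Lemma 6.1, exclusive intervals are therefore disjoint.

Now consider the first run of a shared descriptor $e$ to start. We claim that for some $i$, the descriptors $y_0,\dots,y_{i-1}$ are done before this run starts, and $y_i$ waits for $e$ if it is ever installed. There are three cases.

- The run is on line 24 of a traversal of $y_i$. Apply Lemmas 6.1 and 6.2(a).
- It is on line 5, after a traversal of $y_i$ returned ADMITTED. Apply Lemmas 6.1 and 6.2(b).
- It is on line 5, after a traversal of $y_{i-1}$ returned FINISHED. Then $y_0,\dots,y_{i-1}$ are done. The owner posted $e$ before reading $y_{i-1}$ from the gate, so Lemma 6.2(c) applies to $y_i$.

The thunks before $y_i$ thus finish before $e$ starts. The thunk of $y_i$ starts after $e$ finishes, and by Lemma 6.1 so do all later exclusive thunks. ∎

### 6.2 Step Bound for Shared Operations

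Fix an installed descriptor $y$. Let $G_0,G_1,\dots$ be its stages, with parameters $m_g$, $b_g$ and $B_g$. An iteration of the loop on line 22, in stage $G_g$ at level $j$, is a *visit to cell $(g,j)$*. The value of $t$ at the start of the iteration is the visit's *name*. A traversal visits each cell at most once, since $g$ never decreases and $j$ decreases while $g$ is fixed.

**Lemma 6.4.** *For every nonempty stage $G_g$:*

- *(a) Every visit to a cell $(g,j)$ has $j\ge b_g$. The visits to that cell have distinct names in $[0,2^j)$.*
- *(b) At most $B_g/4$ visits to the stage reach line 29.*
- *(c) If $G_{g+1}$ exists, then $m_{g+1}\le\frac{15}{16}m_g$.*

*Proof.* We use induction on $g$.

(a) Consider first the traversals that enter the stage at level $j$. If $g=0$, lines 20–21 give them $j\ge b_0$ and distinct even names below $2^j$. If $g>0$, they moved right from cell $(g-1,j-1)$. By induction they had distinct names below $2^{j-1}$, so they now have distinct even names below $2^j$. Moreover $j>b_{g-1}\ge b_g$, because $m_g\le m_{g-1}$.

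Every other visit to $(g,j)$ follows a move down from $(g,j+1)$, which requires $j+1>b_g$. These visits drew distinct tickets $u$ from one counter, with $u+1\le2^{j+1}/4$. Their names $2u+1$ are therefore distinct, odd, and below $2^j$.

(b) By (a), a visit that reaches line 29 has $j=b_g$. It drew a ticket $u$ from the counter for that level, with $u+1\le B_g/4$.

(c) Consider the visit that first sets `closed`, and let $j$ be its level. Its ticket shows that more than $2^j/4$ visits to $(g,j)$ have executed line 25, and so have completed their blocks. Their names are distinct, and each block corresponds to exactly $2^j/B_g$ names in $[0,2^j)$. Hence more than $B_g/4$ different blocks have been completed.

Every member of these blocks was marked done and then synced before the view of $G_{g+1}$ was read. By Lemma 5.1(c), none of them is in that view. By Lemma 5.1(a) and part (b), that view has at most $B_g/4$ members that are not in the view of $G_g$.

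If $m_g\ge2$, each block has at least two members, so
$$m_{g+1}\le m_g-\frac{B_g}{2}+\frac{B_g}{4}\le\frac{15}{16}m_g .$$
If $m_g=1$, the only block has been completed and nothing is posted, so $m_{g+1}=0$. ∎

**Lemma 6.5.** *The descriptor $y$ has $O(\log\kappa)$ stages. At most $2\kappa$ traversals of $y$ return ADMITTED, and at most $3\kappa$ execute line 20.*

*Proof.* By line 6 and Lemma 5.1(a) and (c), every member of a view of `readers` belongs to an operation that is live when the view is read. Thus $m_0\le\kappa$. By Lemma 6.4(c), there are $O(\log\kappa)$ stages and $\sum_g m_g\le16\kappa$.

By Lemma 6.4(b), a stage admits at most $m_g/8$ traversals. (When $m_g=1$ it admits none.) The total is at most $2\kappa$.

For the last bound, take any finite execution. Let $\tau$ be the time at which $y$ becomes done, or the end of the execution if it does not. A traversal that executes line 20 began before $\tau$. Either it returned ADMITTED by $\tau$, or it is one of at most $\kappa$ traversals in progress at $\tau$. ∎

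**Theorem 6.6.** *A traversal, and hence a shared operation, performs $O(\log\kappa)$ runs and takes $O((T+\log n)\log\kappa)$ steps. A shared operation that overlaps no exclusive operation performs one run and takes $O(T+\log n)$ steps.*

*Proof.* By Lemma 6.5, the initial name is below $6\kappa$. Since $b_0\le\log\kappa$, the initial level is at most $\lceil\log 6\kappa\rceil$.

A traversal moves right $O(\log\kappa)$ times, raising its level by one each time. Each move down lowers its level by one, and levels are nonnegative. So all levels are $O(\log\kappa)$, and the traversal makes $O(\log\kappa)$ visits. In particular, arrays of $O(\log n)$ counters suffice.

A visit performs at most four runs and $O(\log n)$ other steps, including the creation of a stage. The rest of the operation adds at most two runs and $O(\log n)$ other steps.

If no exclusive operation overlaps the shared one, the descriptor in the gate is done, and the traversal returns on line 18. ∎

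### 6.3 Step Bound for Exclusive Operations

The score of an exclusive descriptor counts its iterations of the loop on line 10. We bound the score by a cup-game argument.

A descriptor is *waiting* in epoch $i$ if it has been created by an exclusive operation and is not one of $y_0,\dots,y_i$. A waiting descriptor cannot become done before the epoch ends, so at most $\kappa$ descriptors wait in an epoch. Let $H_i$ be the largest score of a waiting descriptor at the start of epoch $i$, or 0 if there is none.

**Lemma 6.7.** *During epoch $i$, the scores of the waiting descriptors increase by at most $3\kappa$ in total. If the epoch ends, $y_{i+1}$ has score at least $H_i-1$ at that time.*

*Proof.* Consider an increment of a waiting descriptor $x$ that is not its last in the epoch. The whole iteration lies in epoch $i$, so it traverses $y_i$. Suppose that traversal returned FINISHED. The view on line 15 would contain $x$ by Lemma 5.1(b), so line 16 would end the epoch. Therefore it returned ADMITTED. By Lemma 6.5 there are at most $2\kappa$ such increments. The last increments add at most $\kappa$.

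For the second claim we may assume $H_i\ge2$. Let $x$ be a waiting descriptor with score $H_i$ at the start of the epoch. Its owner has already completed the sync that followed the increment to $H_i-1$. By Lemma 6.1 and Lemma 5.1(b) and (d), the view from which $y_{i+1}$ is chosen records a score of at least $H_i-1$ for $x$. So it records at least that much for $y_{i+1}$, and scores never decrease. ∎

**Theorem 6.8.** *An exclusive operation makes $O(\kappa\log\kappa)$ traversals, and takes $O(\kappa\log^2\kappa\,(T+\log n))$ steps.*

*Proof.* At the start of epoch $i$, define
$$\Phi_i=\sum_{x\text{ waiting}}\left(2^{x.\mathtt{score}/(6\kappa)}-1\right),\qquad Q_i=2^{H_i/(6\kappa)} .$$
A newly created descriptor contributes 0 to this sum. Suppose the score of $x$ rises by $\delta_x$ during the epoch. By Lemma 6.7, the sum rises by at most
$$Q_i\sum_x\left(2^{\delta_x/(6\kappa)}-1\right)\le Q_i\left(2^{\sum_x\delta_x/(6\kappa)}-1\right)\le(\sqrt2-1)\,Q_i .$$
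At the end of the epoch, $y_{i+1}$ stops waiting. By Lemma 6.7, its term is at least $2^{-1/6}Q_i-1$. Hence
$$\Phi_{i+1}\le\Phi_i+1-0.47\,Q_i .$$

If $Q_i\ge3$, the potential does not grow. If $Q_i<3$, then $\Phi_i\le2\kappa$, and so $\Phi_{i+1}\le2\kappa+1$. Since $\Phi_0=0$, we have $\Phi_i\le2\kappa+1$ for all $i$. It follows that $H_i\le6\kappa\log(2\kappa+2)$, and that no waiting descriptor ever has score above $6\kappa\log(2\kappa+2)+3\kappa$.

It remains to count the iterations that start after $x$ is installed. If such an iteration reads another descriptor from the gate, or its traversal returns FINISHED, then $x$ is done and the iteration is the last. Every other one is a traversal of $x$ that returns ADMITTED. So there are at most $2\kappa+1$ of these iterations.

Theorem 6.6 bounds the cost of each iteration. ∎

## 7 Lower Bounds

In this section an algorithm may use any deterministic base objects, and any amount of local computation. We give it thunks in which every complete run has $T\ge2$ steps. It may abandon runs or interleave them, but a thunk finishes only when some process completes a run of it. An operation that completes $s$ runs therefore takes at least $sT$ steps.

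We use $N=\kappa-1$ readers and one writer. A process is *poised on* a thunk if the thunk is open and the process's next step is the last step of a run of it. Coin flips count as separate steps.

The adversary's goal is to keep some shared thunk open at all times. Its tool is a *trial for reader $p$*, with integer parameters $q$, $k$ and $M$. A trial has up to $k$ rounds, each with two parts.

1. **Advance.** In a fixed order, run each reader alone until it is poised on some thunk. Invoke a new shared operation whenever that reader is idle.
2. **Release.** Split the $m$ open thunks, by a fixed rule, into $q$ groups of size at most $\lceil m/q\rceil$. Select the group containing the thunk on which $p$ is poised. In a fixed order, let every reader poised on a thunk of this group take one step.

The trial stops and *succeeds* as soon as at least $M$ thunks are open. It *fails* if $k$ rounds pass first. The writer takes no steps during a trial.

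No thunk finishes during an advance. A reader running alone must therefore become poised no later than its first newly invoked operation, since that operation cannot return until its thunk finishes. So each advance terminates by wait-freedom, with probability 1 if the algorithm is randomized. In a failed trial, $p$ completes $k$ runs.

At the start of a trial, the *target* of a reader is its current operation if that operation's thunk is unfinished, and its next operation otherwise. The target is *served* when its thunk finishes. The key point is that the algorithm learns too little about $p$ to favor it.

**Lemma 7.1.** *Fix a starting configuration and the future coin flips of every process. At most $k\,q^k\lceil M/q\rceil$ readers $p$ have their target served in the trial for $p$.*

*Proof.* The execution depends on $p$ only through the sequence of selected groups. The $N$ trials thus produce at most $q^k$ different executions. Each of these finishes at most $\lceil M/q\rceil$ thunks per round, and so serves at most $k\lceil M/q\rceil$ targets. ∎

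**Theorem 7.2.** *Suppose a deterministic wait-free reader-writer lock has no shared operation that completes more than $s$ runs. Then $k\,4^k\ge N$ for $k=2s+1$. In particular $s\ge(\frac14-o(1))\log\kappa$, and some shared operation takes $\Omega(T\log\kappa)$ steps.*

*Proof.* Suppose $k\,4^k<N$. Take $q=2$ and $M=2^{k+1}$.

By Lemma 7.1, from every configuration there is a reader $p$ whose target is not served in its trial. This trial succeeds. Otherwise $p$ would complete $2s+1$ runs, which span at least three operations. The first two of these would have returned, and one of them is its target.

Run a successful trial from the initial configuration, and then invoke the exclusive operation. Now alternate forever between one step of the writer and one successful trial.

Each of these trials starts with at least $M-1$ open thunks, since the writer's step finishes at most one. A release leaves at least $\lfloor m/2\rfloor$ of the $m$ open thunks open. So the number of open thunks never drops below $\lfloor(M-1)/2^k\rfloor=1$. The exclusive thunk cannot start while a shared thunk is open, so it never starts. The writer takes infinitely many steps without returning, a contradiction. ∎

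For randomized locks we use the form of guarantee given in [5]. A shared operation repeats wait-free *attempts* until one succeeds. A successful attempt finishes the operation's thunk, and a failed one causes no run of it.

**Theorem 7.3.** *Suppose the following hold against every strong adaptive adversary.*

- *Each shared attempt completes at most $s\ge1$ runs.*
- *Given any history before it starts, an attempt fails with probability at most $1-\rho$, where $\rho>0$.*
- *An exclusive operation takes at most $W$ steps in expectation.*

*Let $k=s(\lceil2/\rho\rceil+1)+1$ and $R=\lfloor\log W\rfloor+1$. Then*
$$N<4k\,(kR+2)^k .$$
*In particular, if $W\le2^{\mathrm{polylog}\,\kappa}$ then $s/\rho=\Omega(\log\kappa/\log\log\kappa)$. If $s/\rho=O(1)$ then $W\ge2^{\kappa^{\Omega(1)}}$.*

*Proof.* Take $q=M=kR+2$, so that each release finishes one thunk. Suppose $N\ge4kM^k$. We first show that, from any reachable configuration, the trial for a uniformly random reader $p$ fails with probability at most $1/2$.

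The choice of $p$ is independent of the algorithm's future coins. By Lemma 7.1, the target of $p$ is served with probability at most $kM^k/N\le1/4$.

Now suppose that the trial fails and the target is not served. Then $p$ completed $k$ runs, so at least $\lceil2/\rho\rceil+1$ of its attempts ended during the trial. All but the first of these also began during the trial, belong to the target, and failed. For each fixed $p$, the trial is the behavior of a strong adaptive adversary. This event therefore has probability at most $(1-\rho)^{2/\rho}<1/4$. Adding the two probabilities gives the bound of $1/2$.

The adversary repeats random trials until one succeeds, and then invokes the exclusive operation. It continues in *phases*. A phase consists of one step of the writer, followed by up to $R$ random trials, ending at the first success.

If the previous phase ended in success, the trials start with at least $M-1=kR+1$ open thunks. They finish at most $kR$, so a shared thunk stays open throughout, and the writer cannot return. Given the past, a phase ends in success with probability at least $1-2^{-R}$. The writer's expected number of steps is therefore at least
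$$\sum_{i\ge0}\left(1-2^{-R}\right)^i=2^R>W .$$
Our adversary is a mixture of deterministic strong adversaries, so this is a contradiction.

The two consequences follow by taking logarithms, since $k=O(s/\rho)$. ∎

**Corollary 7.4.** *Consider exclusive locks with operations that acquire sets of locks, as in [5]. Let process $i$ use only lock $i$, for $1\le i\le L$, and let one more process acquire all $L$ locks. Theorems 7.2 and 7.3 hold with $N=L$, with the single-lock operations in place of the shared ones and the $L$-lock operation in place of the exclusive one. In particular, in every deterministic wait-free algorithm some single-lock operation takes $\Omega(T\log L)$ steps, although no lock has point contention above two.*

*Proof.* The only exclusion property used above is that the writer's thunk cannot overlap a reader's thunk. ∎

We close with the simple bound for exclusive operations. It also applies to the shared operations of any lock that serializes all thunks.

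**Observation 7.5.** *Every wait-free lock has an execution with $\kappa$ exclusive operations in which one of them completes $\kappa$ runs.*

*Proof.* Invoke $\kappa$ exclusive operations. Run each alone until it returns or is poised. At most one thunk is open, so all poised processes are poised on the same thunk. Let each of them take one step, and repeat. Each round finishes one thunk, and the owner of the last thunk to finish completes a run in all $\kappa$ rounds. ∎

## 8 Discussion

In a deterministic wait-free lock, a shared operation must be prepared to run $\Theta(\log\kappa)$ critical sections, none of which need conflict with its own. This much helping also suffices to keep exclusive operations within polylogarithmic factors of optimal.

Several gaps remain. When $T<\log n$, our step bound for shared operations is dominated by board operations, and we do not know whether the $\log n\log\kappa$ term is needed. Our exclusive operations are slower than those of the exclusive-only lock of [12] by polylogarithmic factors, and they are not served in arrival order. The algorithm also uses FAI, which [5] does not. Each visit uses FAI once, so the $O(\log n)$-step implementation of Ellen and Woelfel [15] from registers and LL/SC is a natural replacement, at a cost in space.

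The factor $T$ in our lower bound relies on helpers running a thunk from its start, as they do in [5, 7]. If helpers can resume from a saved context, as in [4, 22], the proof still bounds the number of final steps they execute, but no longer multiplies it by $T$.

We do not know whether randomization can save the $\log\log\kappa$ factor that separates Theorem 7.3 from Theorem 6.6. Theorem 7.3 also says nothing about oblivious schedulers, where shared operations may be much cheaper. Finally, it would be interesting to combine a shared mode of logarithmic cost with the acquisition of several locks at once.

## References

[1] Y. Afek, D. Dauber, and D. Touitou. Wait-free made fast. STOC 1995.

[2] K. Agrawal, C. E. Leiserson, and J. Sukha. Helper locks for fork-join parallel programming. PPoPP 2010.

[3] D. Alistarh, J. Aspnes, M. A. Bender, R. Gelashvili, and S. Gilbert. Dynamic task allocation in asynchronous shared memory. SODA 2014.

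[4] G. Barnes. A method for implementing lock-free shared-data structures. SPAA 1993.

[5] N. Ben-David and G. E. Blelloch. Fast and fair randomized wait-free locks. PODC 2022. arXiv:2108.04520.

[6] N. Ben-David, G. E. Blelloch, Y. Sun, and Y. Wei. Multiversion concurrency with bounded delay and precise garbage collection. SPAA 2019.

[7] N. Ben-David, G. E. Blelloch, and Y. Wei. Lock-free locks revisited. PPoPP 2022. arXiv:2201.00813.

[8] V. Bhatt and P. Jayanti. Constant RMR solutions to reader writer synchronization. PODC 2010.

[9] G. E. Blelloch, P. Cheng, and P. B. Gibbons. Scalable room synchronizations. *Theory of Computing Systems*, 2003.

[10] B. B. Brandenburg and J. H. Anderson. Reader-writer synchronization for shared-memory multiprocessor real-time systems. ECRTS 2009.

[11] J. F. Buss, P. C. Kanellakis, P. L. Ragde, and A. A. Shvartsman. Parallel algorithms with processor failures and delays. *Journal of Algorithms*, 1996.

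[12] T. Che. Wait-free locks should not fear later arrivals. arXiv:2607.16571, 2026.

[13] P. J. Courtois, F. Heymans, and D. L. Parnas. Concurrent control with "readers" and "writers". *Communications of the ACM*, 1971.

[14] P. F. Dietz and D. D. Sleator. Two algorithms for maintaining order in a list. STOC 1987.

[15] F. Ellen and P. Woelfel. An optimal implementation of fetch-and-increment. DISC 2013.

[16] P. Fatourou and E. Ruppert. Lock-free augmented trees. DISC 2024.

[17] D. Hendler. On the complexity of reader-writer locks. PODC 2016.

[18] P. Jayanti. f-arrays: implementation and applications. PODC 2002.

[19] Y.-J. Joung. Asynchronous group mutual exclusion. *Distributed Computing*, 2000.

[20] P. C. Kanellakis and A. A. Shvartsman. Efficient parallel algorithms can be made robust. *Distributed Computing*, 1992.

[21] M. Moir and J. H. Anderson. Wait-free algorithms for fast, long-lived renaming. *Science of Computer Programming*, 1995.

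[22] J. Turek, D. Shasha, and S. Prakash. Locking without blocking: making lock based concurrent data structure algorithms nonblocking. PODS 1992.
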